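# Prior-independent Dynamic Auctions for Value-maximizing Buyers with Private ROI Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated auctions for $n$ value-maximizing buyers whose values and return on investment (ROI) targets are both private. Each buyer's value–target pair is redrawn in every stage from a distribution unknown to the seller, independently across buyers and stages. The production cost is fixed, and the buyers share a known discount factor $\lambda$. Write $H=1/(1-\lambda)$. We give a mechanism whose regret over $T$ stages against the first-best revenue is $\tilde O(n^2T/\sqrt H+H)$ in every equilibrium. For fixed $n$, the minimax regret among mechanisms with nonnegative payments is $\tilde\Theta(\min\{T,\,T/\sqrt H+H\})$. It is sublinear if and only if $H\to\infty$ and $H=o(T)$.

## 1 Introduction

An advertiser who uses automatic bidding tries to collect as much value as possible while keeping her ratio of value to spend above a target. Such a buyer does not mind paying as long as the target is met, which gives the seller unusual power. Balseiro et al. [2021] show that a seller who knows the prior, together with either the values or the targets, can collect the *first-best* revenue: the revenue obtainable if nothing were private. Deng and Zhang [2021] remove the need for a prior when there is one impatient buyer with public targets. Their dynamic mechanism has regret $\tilde O(T^{2/3})$.

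A target, however, reflects the advertiser's margins and outside opportunities. The platform does not observe these, and they change over time. When both values and targets are private, static mechanisms cannot in general attain the first best, even with a known prior [Balseiro et al., 2021]. Deng and Zhang leave the dynamic problem with private targets open, and point out that even the appropriate benchmark is unknown. They also ask for a mechanism that handles several buyers.

Private targets create a conflict over the order in which items are bought. The buyer prefers items with a high value $v$. The seller prefers to sell her items with a high ability to pay $v/\tau$, where $\tau$ is the target. Competition adds a second difficulty, since buyers who meet repeatedly can coordinate and threaten each other.

### 1.1 Our results

We address both questions in a model where value–target pairs are independent across buyers and i.i.d. across stages, and the production cost is fixed. The distributions are otherwise arbitrary, and a buyer's value may be correlated with her own target. Payments are nonnegative. Let $H=1/(1-\lambda)$ be the buyers' common effective horizon, which the seller knows.

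- **A mechanism (Theorem 1).** There is a prior-independent mechanism that always has an equilibrium, and in every equilibrium its regret against the first best is
$$O\!\left(\frac{n^2\log^4(3nH)}{\sqrt H}\,T+H\log\Big(2+\frac{nT}{H}\Big)\right).$$
Losers pay nothing, and a buyer can avoid payment in any stage by bidding zero.

- **The cost of private targets (Theorem 2).** Every mechanism has regret $\Omega(T/\sqrt H)$, even with one buyer, a known prior, two possible values and two possible targets.

Together with an $\Omega(\min\{T,H\})$ cost of learning (Theorem 3), these results determine the minimax regret up to logarithmic factors, for every fixed $n$ and every $\lambda$.

Patience therefore acts in two directions. The buyers must discount enough for the seller to learn their distributions, yet care enough about the future for the seller to discipline their use of private targets. The first best is approachable exactly when $1\ll H\ll T$. The smallest minimax regret over all discount factors is $\tilde\Theta(T^{2/3})$, attained at $H=T^{2/3}$.

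Our model does not contain that of Deng and Zhang, who allow arbitrary *public* sequences of targets and costs. Theorem 2 shows that their sublinear regret at a constant discount factor is impossible once targets are private and redrawn in each stage.

### 1.2 Related work

Standard truthful auctions can lose half of the optimal welfare with automated bidders [Aggarwal et al., 2019]. Static mechanisms with approximation guarantees under private constraints are studied by Lu et al. [2023] and Liu et al. [2026]. Golrezaei et al. [2023] learn the best posted price against one constrained buyer who approximately best responds in each episode. For a utility-maximizing buyer, Amin et al. [2013] show that regret must grow with the effective horizon, and Zuo [2026] obtains the tight rate for a fixed value. Theorem 3 is a simple analogue of their lower bounds. The closest work to ours is Deng and Zhang [2021]. We use their exploration auction, their squared-error identity and their choice of the Wasserstein distance.

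Our exploitation phase draws on the theory of repeated games. Quotas on reports are due to Jackson and Sonnenschein [2007], and statistical reviews of an agent's output to Radner [1985]. Escobar and Toikka [2013] test each player's reports conditionally on those of the others and simulate players who fail. They control all equilibria through the payoffs that players can secure, and we follow this plan. Attributing a joint statistic to the players one report at a time appears in Csóka [2021].

The rate $\sqrt{1-\lambda}$ is familiar from repeated games [Hörner and Takahashi, 2016] and from allocation without money [Balseiro et al., 2019, Blanchard and Jaillet, 2024]. Theorem 2 rests on the same principle, that incentives require continuation values to fluctuate. The mechanisms in the last two papers use a known prior and approach the agents' optimal welfare in one designated equilibrium. Here the prior is unknown, all equilibria are covered, and the desired allocation is ordered by a quantity that the buyers do not maximize. The new ingredient is a rising payment quota, whose strength as a penalty automatically matches the buyer's unknown value for money.

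## 2 Preliminaries

**Dynamic mechanisms.** In each stage $t\in[T]$ the seller can produce up to one unit of a divisible item, at cost $c\in[0,1]$ per unit. She collects messages from the buyers and chooses allocations $x_{i,t}\ge0$, with $\sum_i x_{i,t}\le1$, and payments $p_{i,t}\ge0$. The mechanism is fixed in advance. It may be randomized and may depend on all past messages, as well as on $n,T,\lambda$ and $c$.

**Buyers' incentives and behavior.** Buyer $i$ has a distribution $\mathcal D_i$ on $[0,1]\times[1,\infty)$. In stage $t$ she privately draws a type $(v_{i,t},\tau_{i,t})\sim\mathcal D_i$, independently of everything else. We call $w_{i,t}=v_{i,t}/\tau_{i,t}$ her *liquid value*.

Let $\mathcal H_{i,t}$ be her information before stage $t$: her own past types, messages, random choices and outcomes, and the mechanism's announcements. Given the others' strategies, her possibly randomized strategy is *feasible* if, almost surely and for every $t$,
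$$\mathbb E[x_{i,t}v_{i,t}-\tau_{i,t}p_{i,t}\mid\mathcal H_{i,t},\tau_{i,t}]\ge0.\tag{1}$$
This is the per-stage constraint of Deng and Zhang [2021]. Dividing by the target and averaging gives
$$\mathbb E[x_{i,t}w_{i,t}-p_{i,t}\mid\mathcal H_{i,t}]\ge0.\tag{2}$$

An *equilibrium* is a profile in which each buyer's strategy is feasible and maximizes $\mathbb E\sum_t\lambda^tx_{i,t}v_{i,t}$ among her feasible strategies. We impose no refinement and no tie-breaking rule. We consider mechanisms in which every buyer can abstain, thereby paying nothing, and has an optimal strategy when all the others abstain.

**First-best revenue and seller's goal.** By (2), expected revenue net of costs is at most
$$\mathrm{OPT}=T\cdot\mathbb E\big[(\max_i w_{i,1}-c)^+\big].$$
A seller who observes the types attains this amount. The *regret* of a strategy profile is $\mathrm{OPT}-\mathbb E\sum_{i,t}(p_{i,t}-cx_{i,t})$. The *minimax regret* is the infimum over mechanisms of the largest regret over costs, distributions and equilibria.

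We write $W_1$ for the Wasserstein distance on $[0,1]$. It equals the minimum of $\mathbb E|X-Y|$ over couplings, and also the $L^1$ distance between distribution functions.

## 3 The Mechanism

We assume $2\le H\le T$ in Sections 3 and 4, since otherwise selling nothing satisfies Theorem 1.

The mechanism is given in Figure 1. Its exploration phase collects $N$ bids from each buyer $i$ and sorts them as $\hat w_i(1)\le\dots\le\hat w_i(N)$. In the exploitation phase a buyer submits a *rank* in $[N]$, which determines whether she wins, and a *bid*, which determines what she pays if she does.

**The rank auction.** For a rank vector $s\in[N]^n$, set $a_i(s)=1$ if $i$ is the smallest index maximizing $\hat w_j(s_j)$ and $\hat w_i(s_i)\ge c$. Otherwise set $a_i(s)=0$. This rule is monotone in $s_i$, so
$$a_i(s)=\mathbb I[s_i>k_i(s)]$$
for a threshold $k_i(s)\in\{0,\dots,N\}$ that does not depend on $s_i$. Throughout, $S$ denotes a uniformly random element of $[N]^n$.

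**The tests.** A *test* is one of the functions
$$\mathbb I[k_i(s)\ge k]\quad\text{or}\quad a_i(s)\,\mathbb I[k_i(s)\ge k],\qquad i\in[n],\ 0\le k\le N.$$
For any function $f$ of the ranks, define buyer $j$'s contribution by
$$d_jf(s)=\mathbb E[f(S)\mid S_{\le j}=s_{\le j}]-\mathbb E[f(S)\mid S_{<j}=s_{<j}].$$
Then $f(s)-\mathbb Ef(S)=\sum_jd_jf(s)$. Moreover, $d_jf$ has mean zero over a uniform $s_j$, whatever the other ranks are.

---

1. Set
$$N=\lceil H\rceil,\quad L=\ln(3nH),\quad \eta=\frac H{nT},\quad \varepsilon=\sqrt{L/H}+\eta,\quad P=\lceil4H\ln(1/\eta)\rceil,$$
$$m=\lceil\log_2H\rceil,\quad A=2L\sqrt H,\quad \Delta=3nmA,\quad B=2\Delta,\quad \gamma=800\,mB/H.$$
Bids are multiples of $1/\lceil\eta^{-4}\rceil$ in $[0,1]$. Messages in a stage are simultaneous. All messages and all the seller's random draws are announced after the stage.

2. In each of the first $N$ stages, collect bids $b_{i,t}$, allocate $x_{i,t}=b_{i,t}/n$ and charge $p_{i,t}=b_{i,t}^2/n$. Then sell nothing for $P$ stages.

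3. Sort the bids and let $\pi_i=\mathbb E[\hat w_i(S_i)a_i(S)]$. *Admit* buyer $i$ if $\pi_i\ge2(\varepsilon+m\gamma)$. For each admitted buyer define *quotas* and *shares*
$$z_{i,\ell}=\pi_i-\varepsilon-(m-\ell)\gamma\quad(0\le\ell\le m),$$
$$\rho_{i,\ell}=1-\ell\gamma/\pi_i\quad(0\le\ell<m),\qquad\rho_{i,m}=0.$$

4. Divide the remaining stages into *epochs*. When an epoch starts, every admitted buyer is at *level* $0$ and all counters are zero. A buyer is *active* if she is admitted and her level is below $m$. In each stage $t$:

   (a) Each active buyer submits a rank $s_{i,t}$ and a bid $b_{i,t}$. The seller draws independent uniform ranks for the inactive buyers.

   (b) An active buyer at level $\ell$ receives $x_{i,t}=\rho_{i,\ell}\,a_i(s_t)$ and pays $x_{i,t}b_{i,t}$. Inactive buyers receive and pay nothing.

   (c) For each active buyer $i$ at level $\ell$, add $z_{i,\ell}-a_i(s_t)b_{i,t}$ to her *deficit counter*. For each test $f$, add $d_if(s_t)$ to her *audit counter* for $f$. If her deficit exceeds $B$, or one of her audit counters exceeds $A$ in absolute value, she gets a *strike*: her level rises by one and her counters return to zero.

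   (d) With probability $1-\lambda$, independently of everything else, end the epoch.

**Figure 1:** A prior-independent mechanism for buyers with private targets. It stops after stage $T$.

---

The audits keep the ranks close to independent and uniform. This makes each buyer's environment nearly insensitive to the others' strategies. Audits alone would not suffice, because a buyer would rank her items by $v$ and bid zero. The quota is therefore set close to the most she can pay, which she achieves by ranking by $w$.

The main difficulty is enforcing the quota cheaply. By falling one unit short of it, a buyer can gain some amount $K$ of value. The seller does not know $K$, and it can be of order $\sqrt H$ up to logarithmic factors. Payments fluctuate by about $\sqrt H$ per epoch. Penalizing shortfalls only by withholding items could therefore destroy a large part of the revenue.

Instead, a strike raises the quota. Each added unit of quota costs the buyer at least the same $K$, and costs the seller nothing. The small reduction of her share covers the case where $K$ is small. The random end of an epoch restores the quotas without creating a predictable last stage.

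**Proposition 1.** *For all $\mathcal D_1,\dots,\mathcal D_n$, the mechanism has an equilibrium, and every buyer has an optimal strategy when the others abstain.*

Proofs not given in the main text are in Appendix A.

## 4 Analysis of the Mechanism

We do not compute any equilibrium. We compare what a buyer can secure with the most she can obtain while collecting strikes, and conclude that she is rarely inactive.

### 4.1 The Exploration Phase

The exploration auction of Deng and Zhang still works when targets are private, provided its bids are read as liquid values. Call buyer $i$ *well estimated* if the law of $\hat w_i(S_i)$ is within $W_1$ distance $\varepsilon$ of the law of her liquid value. She knows whether this holds when exploration ends.

**Lemma 1.** *In every equilibrium, all buyers are well estimated with probability at least $1-9(H/T)^2-H^{-2}$.*

### 4.2 The Exploitation Phase

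Fix the exploration bids. A *spell* of a buyer is a maximal run of stages, within one epoch, during which she is active at the same level. For a stage $\sigma$, let $\bar\sigma\le T+1$ be the first stage after its epoch. A function $F$ of the ranks has *weight at most $\alpha$* if it is a constant plus a linear combination of tests whose coefficients have absolute sum at most $\alpha$.

The first lemma holds for arbitrary strategies.

**Lemma 2.** *Let $F$ have weight at most $\alpha$, and let $\sigma$ start a spell or an epoch. For $\sigma\le t<\bar\sigma$ write*
$$F(s_t)-\mathbb EF(S)=\xi_t+\zeta_t,\qquad \xi_t=\sum_{j\text{ inactive in stage }t}d_jF(s_t).$$
*Then $\xi_t$ has mean zero given the past, and every partial sum of the $\zeta_t$ starting at $\sigma$ has absolute value at most $\alpha\Delta$. Consequently, if $1\ge\omega_\sigma\ge\omega_{\sigma+1}\ge\dots\ge0$ and each $\omega_t$ is determined before stage $t$, then, conditionally on the history before $\sigma$,*
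$$\Big|\,\mathbb E\sum_{\sigma\le t<\bar\sigma}\omega_t\big(F(s_t)-\mathbb EF(S)\big)\Big|\le\alpha\Delta.$$

For the rest of this subsection, fix an admitted and well estimated buyer $i$, and drop her index where possible. Admission implies $\pi\ge2\gamma$, $\pi-\varepsilon\ge\pi/2$, and $\rho_\ell\ge1/2$ for $\ell<m$. Write $k_t=k_i(s_t)$, $a_t=a_i(s_t)$ and $r_t=a_tb_{i,t}$, and let $\ell(t)$ be her level in stage $t$.

A *ranking rule* is a randomized map from her type to a rank $s$ such that $s$ is uniform when the type is drawn from $\mathcal D_i$. For a ranking rule define
$$\psi_v(k)=\mathbb E[v\,\mathbb I[s>k]],\qquad \psi_w(k)=\mathbb E[w\,\mathbb I[s>k]],$$
$$V=\mathbb E\,\psi_v(k_i(S)),\qquad R=\mathbb E\,\psi_w(k_i(S)).$$
Against uniform ranks and with a full share, $V$ is her value and $R$ is what she can afford to pay. The next lemma describes the trade-off between them.

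**Lemma 3.** *For each $\ell<m$, the maximum $g_\ell$ of $V$ over ranking rules with $R\ge z_\ell$ is attained. There are numbers $K_\ell\ge0$ such that:*

*(a) $V+K_\ell R\le g_\ell+K_\ell z_\ell$ for every ranking rule;*

*(b) $g_\ell\ge\pi/2+K_\ell\gamma$;*

*(c) $K_0\le K_\ell$.*

Let $\sigma$ be the start of her level-$\ell$ spell in a given epoch, on the event that this spell occurs. Write $\mathbb E_\sigma$ for expectation given $\mathcal H_{i,\sigma}$, and put
$$U=\mathbb E_\sigma\!\!\sum_{\sigma\le t<\bar\sigma}\!\!\lambda^{t-\sigma}x_tv_t,\qquad Z=\mathbb E_\sigma\!\!\sum_{\sigma\le t<\bar\sigma}\!\!\lambda^{t-\sigma},\qquad Z^+=\mathbb E_\sigma\!\!\sum_{\sigma\le t<\bar\sigma}\!\!\lambda^{t-\sigma}\,\mathbb I[\ell(t)>\ell].$$
Note that $Z$ does not depend on how the buyers play after $\sigma$.

We say that she *plays steadily* from $\sigma$ if, for the rest of the epoch, she uses a rule attaining $g_\ell$ and bids an unbiased random rounding of $w_t$ to the grid. She uses fresh randomness for each of these choices.

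**Lemma 4.** *Whatever the others do, steady play satisfies (1) and gives $U\ge\rho_\ell g_\ell Z-B$.*

The key step is a nearly matching upper bound for every feasible strategy, with an extra charge for the time spent at higher levels.

**Lemma 5.** *If buyer $i$'s strategy is feasible against the others' strategies, then*
$$U\le\rho_\ell g_\ell Z+(1+K_\ell)\Big(3mB-\frac\gamma2Z^+\Big).$$

*Proof.* Write $K=K_\ell$, $g=g_\ell$ and $u=v+Kw\in[0,1+K]$. Let
$$\omega_t=\lambda^{t-\sigma}\rho_{\ell(t)}\,\mathbb I[t<\bar\sigma]\qquad(t\ge\sigma).$$
These weights lie in $[0,1]$, are nonincreasing, and are known to the buyer before stage $t$. We have $U=\mathbb E_\sigma\sum_t\omega_tv_ta_t$, and (2) gives $\mathbb E_\sigma\sum_t\omega_t(w_ta_t-r_t)\ge0$. Hence
$$U\le\mathbb E_\sigma\sum_t\omega_t(u_ta_t-Kr_t).\tag{3}$$

We first bound the term $u_ta_t$ by a function of the ranks alone. Let $Q$ be the quantile function of $u$. Set $q(0)=0$ and $q(k)=Q(k/N)$ for $k\ge1$, and define
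$$\Phi(k)=\mathbb E(u-q(k))^+,\qquad F(s)=\Phi(k_i(s))+q(k_i(s))\,a_i(s).$$
Pointwise, $u_ta_t\le(u_t-q(k_t))^++q(k_t)a_t$. The variable $u_t$ is independent of the past and of $k_t$. So, given the past, the mean of $u_ta_t$ is at most that of $F(s_t)$.

Both $\Phi$ and $q$ are monotone with values in $[0,1+K]$. Expanding them in their successive differences shows that $F$ has weight at most $2(1+K)$. Also,
$$\Phi(k)+q(k)(1-k/N)=\int_{k/N}^1Q(y)\,dy.$$
Therefore $\mathbb EF(S)$ equals $V+KR$ for the rule that ranks types by $u$, breaking ties at random. By Lemma 3(a) and Lemma 2,
$$\mathbb E_\sigma\sum_t\omega_tu_ta_t\le(g+Kz_\ell)\,\mathbb E_\sigma\sum_t\omega_t+2(1+K)\Delta.\tag{4}$$

We next bound the payments. Within a spell, every initial sum of $z_{\ell(t)}-r_t$ is at most $B+1$. Summation by parts over each of at most $m$ spells gives, on every path,
$$\sum_t\omega_t(z_{\ell(t)}-r_t)\le m(B+1).\tag{5}$$
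Combining (3)–(5) and using $2\Delta=B$, we obtain
$$U\le\mathbb E_\sigma\sum_{\sigma\le t<\bar\sigma}\lambda^{t-\sigma}\rho_{\ell(t)}\big(g-K(\ell(t)-\ell)\gamma\big)+3(1+K)mB.$$

Consider the factor multiplying $\lambda^{t-\sigma}$. It equals $\rho_\ell g$ when $\ell(t)=\ell$. We claim it is at most $\rho_\ell g-(1+K)\gamma/2$ otherwise.

- If $\ell<\ell(t)<m$, this follows from $1/2\le\rho_{\ell(t)}\le\rho_\ell-\gamma/\pi$ and $g\ge\pi/2$.
- If $\ell(t)=m$, the factor is zero, while Lemma 3(b) gives $\rho_\ell g\ge(\pi/2+K\gamma)/2\ge(1+K)\gamma/2$.

The lemma follows. ∎

When we compare the two bounds, the unknown multiplier cancels.

**Lemma 6.** *In every equilibrium, conditionally on the exploration bids, an admitted and well estimated buyer is inactive for at most $2T/H+N$ exploitation stages in expectation.*

*Proof.* Take $\sigma$ and $\ell$ as above, and let $J=\mathbb E_\sigma\sum_{t=\bar\sigma}^T\lambda^{t-\sigma}$. Each stage $t>\sigma$ starts an epoch with probability $1-\lambda$. Hence the expected sum of $\lambda^{t-\sigma}$ over the starts of later epochs is at most $1$.

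Apply Lemma 5 at $\sigma$, and at level $0$ at the start of each later epoch. Since $K_0\le K_\ell$, her equilibrium continuation value at $\sigma$ is at most
$$\rho_\ell g_\ell Z+g_0J+(1+K_\ell)\Big(6mB-\frac\gamma2Z^+\Big).$$
She could instead play steadily from $\sigma$ and from the start of each later epoch. By Lemma 4 this gives at least $\rho_\ell g_\ell Z+g_0J-2B$.

She can make this switch on any event in $\mathcal H_{i,\sigma}$ without violating feasibility. So almost surely the switch is not profitable, which gives
$$Z^+\le16mB/\gamma=H/50.\tag{6}$$

Let $\sigma^+$ be the first stage of the same epoch in which her level is $\ell+1$, or $\infty$ if there is none. Let $T_0=T-N+1$. If $\sigma^+\le T_0$, then for each $k<N$ the epoch contains stage $\sigma^++k$ with probability $\lambda^k$. Since
$$\sum_{k<N}\lambda^{2k}\ge(1-e^{-2})H/2\ge H/3,$$
inequality (6) implies
$$\mathbb E_\sigma\big[\lambda^{\sigma^+-\sigma}\,\mathbb I[\sigma^+\le T_0]\big]\le3/50.$$

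By Markov's inequality, the event that $\sigma^+\le T_0$ and $\lambda^{\sigma^+-\sigma}\ge1/4$ has probability below $1/4$. The event that $\sigma^+$ is finite and $\lambda^{\sigma^+-\sigma}<1/4$ also has probability below $1/4$, because the epoch must last that long. Thus $\Pr[\sigma^+\le T_0\mid\mathcal H_{i,\sigma}]\le1/2$.

Iterating over the levels, she reaches level $m$ by stage $T_0$ with probability at most $2^{-m}\le1/H$ in each epoch. If she does, the rest of that epoch has expected length at most $H$. The expected number of epochs is at most $1+T/H\le2T/H$, and fewer than $N$ stages follow $T_0$. ∎

### 4.3 Putting Everything Together

Active buyers nearly meet their quotas, and by Lemma 6 admitted buyers are nearly always active. The audits control the production cost. Summing the losses gives the main theorem.

**Theorem 1.** *In the model of Section 2, for all $\mathcal D_1,\dots,\mathcal D_n$, every equilibrium of the mechanism has regret*
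$$O\!\left(\frac{n^2\log^4(3nH)}{\sqrt H}\,T+H\log\Big(2+\frac{nT}H\Big)\right),$$
*where the implied constant is absolute.*

## 5 Lower Bounds

The bounds in this section hold for all $T$ and $\lambda$. They allow arbitrary messages, including a report sent after the buyer sees her target but before she sees her value.

The first bound is caused by private targets alone. A buyer with a low target can claim a high one and spend the savings on items that are unprofitable to produce. To deter this, the mechanism must move her continuation value by a constant in most stages. These movements accumulate to order $\sqrt H$, and the seller can honor them only by allocating inefficiently.

**Theorem 2.** *Let $n=1$ and $c=3/8$. Let $v$ be uniform on $\{1/4,1\}$ and, independently, let $\tau$ be uniform on $\{1,2\}$. For every mechanism with nonnegative payments, even one designed for this distribution, every optimal feasible strategy yields regret $\Omega(T/\sqrt H)$.*

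The second bound is the cost of not knowing the prior.

**Theorem 3.** *Let $n=1$, $c=3/8$ and $\tau\equiv1$. For every mechanism, there is a value distribution under which every optimal feasible strategy yields regret $\Omega(\min\{T,H\})$.*

Both bounds extend to any $n$ by adding buyers who have value zero and abstain. Comparing them with Theorem 1 gives the following.

**Corollary 1.** *In the model of Section 2 with $n$ fixed, the minimax regret is $\tilde\Theta(\min\{T,\,T/\sqrt H+H\})$. For $H=H(T)$, it is $o(T)$ if and only if $H\to\infty$ and $H/T\to0$. It is $\Omega(T^{2/3})$ for every discount factor, and $\tilde O(T^{2/3})$ when $H=T^{2/3}$.*

## 6 Conclusion

With independent, stationary types, a seller can approach the first-best revenue in every equilibrium without knowing the buyers' values, targets or distributions. This is possible exactly when the buyers are patient relative to one stage and impatient relative to the whole horizon.

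Several questions remain. Our proof uses independence across buyers and a stationary environment, so it does not cover correlated buyers or adversarial targets and costs. We do not know the optimal dependence on $n$. For a constant discount factor, Theorem 2 rules out the first best, and it is natural to ask for sublinear regret against the optimal mechanism that knows the prior.

## References

G. Aggarwal, A. Badanidiyuru, and A. Mehta. Autobidding with constraints. *WINE*, 2019.

K. Amin, A. Rostamizadeh, and U. Syed. Learning prices for repeated auctions with strategic buyers. *NeurIPS*, 2013.

S. Balseiro, Y. Deng, J. Mao, V. Mirrokni, and S. Zuo. The landscape of auto-bidding auctions: Value versus utility maximization. *EC*, 2021.

S. Balseiro, H. Gurkan, and P. Sun. Multiagent mechanism design without money. *Operations Research*, 2019.

M. Blanchard and P. Jaillet. Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066, 2024.

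E. Csóka. A robust efficient dynamic mechanism. arXiv:2110.15219, 2021.

Y. Deng and H. Zhang. Prior-independent dynamic auctions for a value-maximizing buyer. *NeurIPS*, 2021.

J. Escobar and J. Toikka. Efficiency in games with Markovian private information. *Econometrica*, 2013.

N. Golrezaei, P. Jaillet, J. C. N. Liang, and V. Mirrokni. Pricing against a budget and ROI constrained buyer. *AISTATS*, 2023.

J. Hörner and S. Takahashi. How fast do equilibrium payoff sets converge in repeated games? *Journal of Economic Theory*, 2016.

M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.

X. Liu, W. Shen, and Z. Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.

P. Lu, C. Xu, and R. Zhang. Auction design for value maximizers with budget and return-on-spend constraints. arXiv:2307.04302, 2023.

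P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

R. Radner. Repeated principal-agent games with discounting. *Econometrica*, 1985.

S. Zuo. The power of menus in dynamic pricing: Optimal regret and equivalence results. arXiv:2604.24093, 2026.

## A Omitted Proofs

*Proof of Proposition 1.* The state of the mechanism consists of the stage, the exploration bids, the levels and the counters. There are finitely many states. We construct strategies that depend only on the state and the current type, by backward induction. Against such opponents, a buyer's private history is irrelevant to her payoff and her constraints. It therefore suffices to find an equilibrium of each one-stage game, with continuation values given as functions of the next state.

A one-stage strategy maps types to distributions over a finite set of messages. These strategies form a convex set, which is compact and metrizable in the weak topology of $L^2(\mathcal D_i)$. By independence, payoffs are continuous in the profile and linear in each strategy.

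Constraint (1) says that $\mathbb E[h(\tau)(xw-p)]\ge0$ for all bounded measurable $h\ge0$. Hence the feasible sets are convex and have a closed graph. They are nonempty, since bidding zero is feasible. In particular, best responses exist. Backward induction with the others' strategies held fixed proves the claim about abstaining opponents.

We next show that a buyer's best feasible payoff is lower semicontinuous in the others' strategies. This is immediate before exploitation, where feasibility does not depend on them.

In exploitation, take a best response and let $\bar a(s)$ be the probability that her rank $s$ wins. Set her bid to zero at ranks with $\bar a(s)=0$. Her payoff is unchanged, since a losing bid does not affect the state. Fix $\delta\in(0,1/2)$. Against sufficiently close opponents, each positive $\bar a(s)$ changes by a factor in $[1-\delta,1+\delta]$. Replacing her bid by zero with probability $2\delta$ then preserves (1), because $(1-2\delta)(1+\delta)\le1-\delta$. This replacement changes her payoff by $O(\delta H)$, which proves lower semicontinuity.

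The best-response correspondence thus has nonempty convex values and a closed graph on a compact convex set. The Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

*Proof of Lemma 1.* Fix a buyer. The identity of Deng and Zhang takes the form
$$v(w-b)=\tau(w-b)^2+(vb-\tau b^2).$$
In exploration, the last term is $n(xv-\tau p)$, which has nonnegative mean by (1). Since $\tau\ge1$,
$$\mathbb E(w_t-b_t)^2\le\mathbb E[v_t(w_t-b_t)].$$

She could bid $w_t$ rounded down during exploration and bid zero afterwards. This is feasible and gives at least $\frac1n\sum_{t\le N}\lambda^t(\mathbb E[v_tw_t]-\eta^4)$. Her equilibrium value is at most $\frac1n\sum_{t\le N}\lambda^t\mathbb E[v_tb_t]+H\lambda^{N+P}$. As $\lambda^P\le\eta^4$, we obtain
$$\lambda^N\sum_{t\le N}\mathbb E(w_t-b_t)^2\le N\eta^4+nH\lambda^N\eta^4.$$
Since $H\ge2$, we have $\lambda^N\ge1/8$. Hence $\frac1N\sum_{t\le N}\mathbb E(w_t-b_t)^2\le9n\eta^4$.

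By Jensen's and Markov's inequalities, $\frac1N\sum_{t\le N}|w_t-b_t|\le\eta$ except with probability $9n\eta^2$. This average bounds the $W_1$ distance between the empirical laws of her bids and of her liquid values.

The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] states that the empirical distribution function of $N$ i.i.d. samples is uniformly within $y$ of the true one, except with probability $2e^{-2Ny^2}$. Take $y=\sqrt{L/H}$ and apply the triangle inequality. Summed over the buyers, the failure probability is at most $9n^2\eta^2+2ne^{-2L}\le9(H/T)^2+H^{-2}$. ∎

*Proof of Lemma 2.* The rank of an inactive buyer is uniform and independent of the past and of the other ranks. So $\xi_t$ has conditional mean zero.

The term $\zeta_t$ is the sum of $d_jF(s_t)$ over the active buyers. For a test $f$, all initial sums of $d_jf(s_t)$ within a spell of buyer $j$ have absolute value at most $A+1$. The sum over any interval inside a spell therefore has absolute value at most $2(A+1)\le3A$. An epoch contains at most $nm$ spells in total, so linearity gives the bound $3nmA\alpha=\alpha\Delta$.

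For the last claim, the terms $\omega_t\xi_t$ have mean zero, and summation by parts bounds $|\sum_t\omega_t\zeta_t|$ by $\alpha\Delta$. ∎

*Proof of Lemma 3.* Ranking rules form a convex, weakly compact set on which $V$ and $R$ are linear and continuous.

Because the buyer is well estimated, her type can be coupled with a uniform rank $s$ so that $\mathbb E|w-\hat w_i(s)|\le\varepsilon$. This coupling is a ranking rule with
$$V\ge R\ge\pi-\varepsilon\ge z_\ell+\gamma.$$
So the maximum $g_\ell$ is attained and the constraint is strictly feasible. Lagrangian duality gives $K_\ell\ge0$ satisfying (a). Applying (a) to the rule just constructed gives (b).

For (c), let $\ell>0$. Apply (a) at level $0$ to a rule attaining $g_\ell$, and at level $\ell$ to a rule attaining $g_0$. This yields
$$K_0(z_\ell-z_0)\le g_0-g_\ell\le K_\ell(z_\ell-z_0),$$
and $z_\ell>z_0$. ∎

*Proof of Lemma 4.* Given her type, the rounding of her bid is unbiased and independent of her allocation. So (1) holds with equality.

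Let $M=\lceil H\ln H\rceil\le HL$. We use the maximal Azuma inequality: a martingale that starts at zero and has increments bounded in absolute value by $d$ exceeds $dA$ within $M$ steps with probability at most $e^{-A^2/(2M)}\le e^{-2L}$. All martingales below are stopped at the end of the spell.

Her rank is uniform and independent of the past and of the other current ranks. So each of her audit counters is a martingale with increments bounded by $1$. There are at most $2n(N+1)\le4nH$ of them.

For her deficit, apply Lemma 2 to $F(s)=\psi_w(k_i(s))$. Since $\psi_w$ is monotone with values in $[0,1]$, this function has weight at most $1$. Its mean is $R\ge z_\ell$, so
$$z_\ell-r_t\le\big(\psi_w(k_t)-r_t-\xi_t\big)-\zeta_t.$$
The term in parentheses has conditional mean zero and absolute value at most $n$. Thus her deficit stays at most $nA+\Delta\le B$ for $M$ stages, except with probability $e^{-2L}$.

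In total, the spell ends with a strike within $M$ stages with probability at most $(8nH+1)e^{-2L}\le1/H$. Let $\sigma'$ be the smaller of $\sigma+M$ and the first stage after the spell. Then
$$\mathbb E_\sigma\sum_{\sigma'\le t<\bar\sigma}\lambda^{t-\sigma}\le H\cdot\frac1H+H\lambda^M\le2.$$

Before $\sigma'$, her expected stage value, given the past and $k_t$, is $\rho_\ell\psi_v(k_t)$. The function $\psi_v(k_i(s))$ has weight at most $1$ and mean $g_\ell$. Lemma 2 with $\omega_t=\rho_\ell\lambda^{t-\sigma}\mathbb I[t<\sigma']$ gives
$$U\ge\rho_\ell g_\ell(Z-2)-\Delta\ge\rho_\ell g_\ell Z-B.\qquad∎$$

*Proof of Theorem 1.* The regret in any stage is at most $2$. The first $N+P$ stages therefore cost $O(H\log(2+nT/H))$. By Lemma 1, the event that some buyer is not well estimated costs $O(H+T/H^2)$.

Condition on exploration bids for which all buyers are well estimated, and suppose $T'=T-N-P>0$. The expected number of epochs is at most $2T/H$.

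In a spell at level $\ell$, buyer $i$ pays at least $\rho_{i,\ell}z_{i,\ell}$ per stage, less at most $B+1\le2B$ in total. Since $z_{i,\ell}\le\pi_i$,
$$\rho_{i,\ell}z_{i,\ell}\ge z_{i,\ell}-\ell\gamma=\pi_i-\varepsilon-m\gamma.$$
By Lemma 6, her expected payment during exploitation is at least
$$T'\big(\pi_i-2(\varepsilon+m\gamma)\big)-\pi_i(2T/H+N)-4mBT/H.$$
This also holds for a buyer who is not admitted, since the expression is then negative.

The quantity produced in stage $t$ is at most $\sum_ia_i(s_t)$, a function of weight at most $n$. Applying Lemma 2 in each epoch bounds the expected cost by
$$cT'\,\mathbb E\sum_ia_i(S)+2n\Delta T/H.$$

Finally, $\sum_i\pi_i\le1$. Coupling each $\hat w_i(S_i)$ with $w_i$, independently across buyers, gives
$$\sum_i\pi_i-c\,\mathbb E\sum_ia_i(S)=\mathbb E\big(\max_i\hat w_i(S_i)-c\big)^+\ge\mathrm{OPT}/T-n\varepsilon.$$
The regret during exploitation is therefore at most
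$$(3n\varepsilon+2nm\gamma)T+2T/H+N+5nmBT/H.$$
Here $n\varepsilon T=H+nT\sqrt{L/H}$, $m=O(L)$, $B=O(nL^2\sqrt H)$ and $\gamma=O(nL^3/\sqrt H)$. The bound follows. ∎

*Proof of Theorem 2.* There are four equally likely types $\theta=(v,\tau)$. Each has $|w-c|\ge1/8$, and the first-best allocation is $x^*(\theta)=\mathbb I[v=1]$. Let $x_t(\theta)$ and $p_t(\theta)$ be the expected allocation and payment given $\mathcal H_t$ and the current type. Define
$$e_t=\tfrac14\sum_\theta|x_t(\theta)-x^*(\theta)|,\qquad \mathcal E=\sum_t\mathbb Ee_t.$$
By (2), the regret is at least $\mathcal E/8$.

The first-best allocation gives the buyer expected value $1/2$ per stage. Measure her continuation value relative to this by
$$Y_t=\mathbb E\Big[\sum_{t'=t}^T\lambda^{t'-t}\big(x_{t'}v_{t'}-\tfrac12\big)\Bigm|\mathcal H_t\Big],\qquad\mu_t=\mathbb E[Y_{t+1}\mid\mathcal H_t],$$
with $Y_{T+1}=0$. Since $|\mathbb E[x_tv_t\mid\mathcal H_t]-1/2|\le e_t$, we have
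$$|Y_t|\le e_t+|\mu_t|,\qquad\sum_t\mathbb E|\mu_t|\le H\mathcal E.\tag{7}$$

Let $y_t(\theta)$ be the mean of $Y_{t+1}$ given $\mathcal H_t$ and current type $\theta$. We show that these four numbers are spread out whenever $e_t$ is small.

Let $\theta^\circ$ be whichever of $(1,2)$ and $(1/4,2)$ has the larger $x_t(\theta)$. Nonnegativity of payments and constraint (1) at $\tau=2$ give
$$p_t(\theta^\circ)\le p_t(1,2)+p_t(\tfrac14,2)\le\tfrac12x_t(1,2)+\tfrac18x_t(\tfrac14,2)\le\tfrac58x_t(\theta^\circ).$$
When $\tau_t=1$, the buyer can act, now and later, as if her stage-$t$ type were $\theta^\circ$. Since $\mathbb Ev=5/8$, the last display shows that this satisfies (1) in stage $t$. Later constraints hold because they hold after a true draw of $\theta^\circ$.

Given $\tau_t=1$, this deviation raises her stage value by at least
$$\tfrac58x_t(1,2)-\tfrac12-\tfrac18x_t(\tfrac14,1)\ge\tfrac18-\tfrac52e_t.$$
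If $e_t\le1/40$, the gain is at least $1/16$. Optimality then forces two of the $y_t(\theta)$ to differ by at least $1/16$, almost surely. So one of them is at distance at least $1/32$ from their mean $\mu_t$.

Let $\varphi(y)=\sqrt{y^2+H}$. This function is convex, $1$-Lipschitz and increasing in $|y|$. It satisfies $\varphi''\ge1/(12\sqrt H)$ on $[-2\sqrt H,2\sqrt H]$. Call stage $t$ *regular* if $e_t\le1/40$ and $|\mu_t|\le\sqrt H$. With $\kappa=10^{-5}\le\frac14\cdot\frac12\cdot32^{-2}\cdot\frac1{12}$, Jensen's inequality and the curvature bound give
$$\mathbb E[\varphi(Y_{t+1})\mid\mathcal H_t]\ge\tfrac14\sum_\theta\varphi(y_t(\theta))\ge\varphi(\mu_t)+\frac\kappa{\sqrt H}\,\mathbb I[t\text{ is regular}].$$

By (7), $\varphi(\mu_t)\ge\varphi(Y_t)-e_t$. Sum over $t$ and use $\varphi(Y_{T+1})\le\varphi(Y_1)$. It follows that the expected number of regular stages is at most $\sqrt H\,\mathcal E/\kappa$.

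By Markov's inequality and (7), the expected number of other stages is at most $40\mathcal E+\sqrt H\,\mathcal E$. Hence $T=O(\sqrt H\,\mathcal E)$, as required. ∎

*Proof of Theorem 3.* In the first instance let $v$ be uniform on $\{1/4,1\}$. In the second let $v\equiv5/8$. Take any optimal strategies in the two instances, with regrets $R_1$ and $R_2$. Discount stage $t$ by $\lambda^{t-1}$, and put
$$H_T=\sum_{t=1}^T\lambda^{t-1}\ge(1-1/e)\min\{T,H\}.$$

In the first instance, (2) shows that each unit allocated at value $1/4$ adds at least $1/8$ to the regret. So the buyer's value is at most $H_T/2+2R_1$. In the second, each unit withheld adds at least $1/4$, so her value is at least $\frac58(H_T-4R_2)$.

The first buyer can ignore her values and use the second buyer's strategy. The two distributions have the same mean, so this is feasible and gives the same value. Therefore
$$H_T/8\le2R_1+\tfrac52R_2.$$
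This holds for every pair of optimal strategies. So in one of the two instances, every optimal strategy has regret at least $H_T/36$. ∎
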